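# OutsideInterval: Pure and Rényi Privacy from One Change of Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

The privacy of DP-SPRT, the sequential test of Michel, Basu and Kaufmann, rests on one theorem, which bounds the pure and Rényi differential privacy of their OutsideInterval mechanism. We derive both bounds from a single change of measure involving two noise variables. The Rényi bound then comes down to bounding the last term of a stopped sum by the whole sum. We also settle a constant: the Rényi bound is stated with a 2 inside a logarithm, whereas its original proof gives 4. We prove it with 4 for arbitrary noise, and show that every smaller constant is false in that generality. For log-concave query noise, including Gaussian and Laplace noise, we obtain $(1+1/e)^2<2$, and hence the bound as stated. The same holds for DP-SPRT on binary data with arbitrary noise.

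## 1 Introduction

The Sequential Probability Ratio Test (Wald, 1945) collects observations until a statistic leaves an interval. Both the time and the side of the exit carry information about individual observations. To protect them, Michel et al. (2025) introduced OutsideInterval, which perturbs the statistic in each round and widens the interval by one random amount. Their test, DP-SPRT, is an instance of this mechanism.

Their central theorem (Theorem 1 there) transfers the pure or Rényi differential privacy (DP, RDP) of the two noise distributions to the whole mechanism. Its proof takes several pages. We give a short proof that uses only independence and the inequalities of Jensen and Cauchy–Schwarz. Theorem numbers and constants quoted from their paper refer to its arXiv text.

**Related Work.** OutsideInterval belongs to the sparse vector family (Dwork et al., 2009). The classical pure DP analysis of that family shifts the threshold noise and the last query noise (Dwork and Roth, 2014; Lyu et al., 2017). Its pathwise form is called randomness alignment (Zhang and Kifer, 2017). Our shift is the two-sided version of the gap-preserving alignment of Wang et al. (2019) and Ding et al. (2019), and we claim no new idea for pure DP. Two thresholds moved in opposite directions by one noise variable already appear in Bun et al. (2017).

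The closest work on RDP (Mironov, 2017) is Theorem 8 of Zhu and Wang (2020), for one threshold. Zhang et al. (2022) apply it to sequential testing, and Michel et al. adapt its proof to two thresholds. The adapted proof writes each output probability as an integral of a product of per-round probabilities. It then uses the joint convexity of $x^\alpha y^{1-\alpha}$, constructs auxiliary queries in order to invoke Mironov's probability-preservation inequality, and resums the products into a mean stopping time. The form of the bound and our Cauchy–Schwarz step come from this line of work. We know of no other proof of the two-threshold RDP bound. Lebensold et al. (2024) prove guarantees of a different kind for bounded queries, and Jacobsen et al. (2026) build private sequential tests from a different mechanism.

**Contributions.** (1) We control the privacy loss by one random variable $W$, a product of two density ratios. Pure DP is a bound on $W$, and RDP is a bound on one of its moments. The product formula, joint convexity, auxiliary queries and probability-preservation inequality are no longer needed. (2) An elementary inequality gives a constant below the stated value 2, both for log-concave query noise and for DP-SPRT. (3) We show that the stated value is false for general noise and queries, where the best constant is 4. The proofs of (1) and (2) do not depend on this example.

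## 2 Preliminaries: Differential Privacy and Noise-adding Mechanisms

**Differential Privacy.** Consider a mechanism with countably many outputs, and let $P$ and $Q$ be its output laws on neighboring inputs $D$ and $D'$. It is $\epsilon$-DP if $P(o)\le e^\epsilon Q(o)$ for all such pairs and all outputs $o$. For $\alpha>1$ we write $\lambda=\alpha-1$ throughout. The Rényi divergence is defined by

$$e^{\lambda D_\alpha(P\|Q)}=\mathbb E_{o\sim P}\big[(P(o)/Q(o))^{\lambda}\big].$$

The mechanism has RDP profile $\epsilon(\cdot)$ if $D_\alpha(P\|Q)\le\epsilon(\alpha)$ for all neighbors and all $\alpha>1$. For real outputs, densities replace probabilities.

**Noise-adding Mechanisms.** A query $f$ has sensitivity $\Delta$ if $|f(D)-f(D')|\le\Delta$ for all neighbors. A noise-adding mechanism releases $f(D)$ plus independent noise. Its guarantee for queries of sensitivity $\Delta$ thus compares the noise law with each of its translates by at most $\Delta$.

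Let $Z$ and $Y$ have densities $p_Z$ and $p_Y$, and put

$$L=\frac{p_Z(Z)}{p_Z(Z+\Delta)},\qquad R_s(y)=\frac{p_Y(y)}{p_Y(y+s)}.$$

If adding $Z$ is $\epsilon_Z$-DP for sensitivity $\Delta$ and adding $Y$ is $\epsilon_Y$-DP for sensitivity $2\Delta$, then by definition, for each $|s|\le2\Delta$,

$$L\le e^{\epsilon_Z},\qquad R_s(Y)\le e^{\epsilon_Y}\qquad\text{almost surely.}\tag{1}$$

If they have RDP profiles $\epsilon_Z(\cdot)$ and $\epsilon_Y(\cdot)$ for these sensitivities, then likewise

$$\mathbb E[L^{2\alpha-1}]\le e^{(2\alpha-1)\epsilon_Z(2\alpha)},\qquad \mathbb E[R_s(Y)^\lambda]\le M:=e^{\lambda\epsilon_Y(\alpha)}.\tag{2}$$

## 3 OutsideInterval Mechanism

The mechanism receives queries $f_1,f_2,\dots$ of sensitivity $\Delta$ and thresholds $T_0^i\le T_1^i$.

> **Algorithm 1: OutsideInterval** (Michel et al., 2025)
>
> Draw $Z\sim p_Z$. In round $i=1,2,\dots$, draw an independent $Y_i\sim p_Y$.
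> 1. If $f_i(D)+Y_i\le T_0^i-Z$, return $\top_0$ and halt.
> 2. Otherwise, if $f_i(D)+Y_i\ge T_1^i+Z$, return $\top_1$ and halt.
> 3. Otherwise, return $\bot$ and continue.

We record the output as $(k,d)$ if round $k$ returns $\top_d$, and as $\infty$ if the run never halts. Every answer before the last is $\bot$, so an adaptively chosen stream of queries is in effect a fixed sequence. Let $m(z)$ be the mean halting time on $D'$ when the threshold noise is set to $z$.

**Theorem 1 (Privacy of OutsideInterval).**

*(i) If adding $Z$ is $\epsilon_Z$-DP for sensitivity $\Delta$ and adding $Y$ is $\epsilon_Y$-DP for sensitivity $2\Delta$, then OutsideInterval is $(\epsilon_Z+\epsilon_Y)$-DP.*

*(ii) If the two noise-adding mechanisms have RDP profiles $\epsilon_Z(\cdot)$ and $\epsilon_Y(\cdot)$ for these sensitivities, then for all neighbors $D,D'$ and all $\alpha>1$,*

$$D_\alpha(P\|Q)\le\frac{\alpha-1/2}{\alpha-1}\,\epsilon_Z(2\alpha)+\epsilon_Y(\alpha)+\frac{\log\big(c\,\mathbb E[m(Z)^2]\big)}{2(\alpha-1)}\tag{3}$$

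*with $c=4$. If $p_Y$ is log-concave, then (3) holds with $c=(1+1/e)^2<2$.*

A run on $D$ can be reproduced on $D'$ by shifting $Z$ and the last query noise. This divides the noise density by a factor $W$, which is $L$ times the ratio $R_s$ of the last round. The last noise is selected by the stopping rule, so (2) does not apply to it directly. We therefore bound its contribution by the sum over all rounds played, whose mean is controlled as in Wald's identity. This is where the mean halting time enters (3). Appendix A contains the proof.

Michel et al. state (3) with $c=2$ for all noises. At the end of their Appendix B.2, a factor 2 standing outside a root is moved inside it, so their argument yields $c=4$. Section 5 shows that this gap cannot be closed in general.

## 4 Differentially Private Sequential Probability Ratio Test

DP-SPRT for Bernoulli observations runs Algorithm 1 on a binary stream $X_1,X_2,\dots$, with $f_n=X_1+\dots+X_n$, $\Delta=1$ and deterministic thresholds. Two streams are neighbors if they differ in at most one entry. For these queries log-concavity is unnecessary.

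**Theorem 2 (Privacy of DP-SPRT).** *On binary streams, DP-SPRT satisfies Theorem 1(i). It satisfies (3) with $c=(1+1/e)^2$ for any noise densities with RDP profiles $\epsilon_Z(\cdot)$ for sensitivity 1 and $\epsilon_Y(\cdot)$ for sensitivity 2.*

Thus Theorem 2 of Michel et al. holds with its stated constant. For Gaussian noise, one substitutes $\epsilon_Z(2\alpha)=\alpha/\sigma_Z^2$ and $\epsilon_Y(\alpha)=2\alpha/\sigma_Y^2$. The proof is in Appendix B.

## 5 On the Constant for General Noise

The constant $4=2^2$ arises from charging each of the two exits the full privacy cost of $Y$. For some noise distributions, both exits nearly attain this cost at once.

**Theorem 3 (Lower Bound on the Constant).** *Fix $\alpha>1$. If (3) holds at order $\alpha$ with a constant $c$ for all noises, queries and thresholds allowed in Theorem 1(ii), then $c\ge4e^{-12(\alpha-1)}$.*

In particular, $c=2$ fails at $\alpha=1.05$, and no $c<4$ works for all $\alpha>1$. The example is constructed in Appendix C.

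## 6 Discussion and Future Work

One change of measure gives both privacy guarantees of OutsideInterval, with the best constant that is valid for all noises and orders. The constant stated by Michel et al. is valid for DP-SPRT and for both noise families they use. We have not revisited their results on error probabilities and sample complexity. We leave open the best constant at a fixed order $\alpha$, and the best constant for log-concave noise.

# Appendix

## A Privacy of OutsideInterval: Proof of Theorem 1

Let $O$ and $\tau$ be the output and halting time on $D$. We may assume that the claimed bound is finite. Then $L$ and each $R_s(Y)$ with $|s|\le2\Delta$ lie in $(0,\infty)$ almost surely.

**Step 1: Changing the measure.** Define two shifts in $[-2\Delta,2\Delta]$:

$$s_{k,0}=f_k(D)-f_k(D')-\Delta,\qquad s_{k,1}=f_k(D)-f_k(D')+\Delta.$$

Take noise values that produce $(k,d)$ on $D$. Run the mechanism on $D'$ with $Z$ replaced by $Z+\Delta$ and $Y_k$ replaced by $Y_k+s_{k,d}$.

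The lower thresholds fall by $\Delta$ and the upper thresholds rise by $\Delta$. The first $k-1$ noisy values move by at most $\Delta$, so those rounds still return $\bot$. The $k$-th noisy value moves exactly as the threshold it had crossed does. If $d=1$ it moves up, so the lower test still fails. The output is therefore again $(k,d)$.

This translation of $(Z,Y_1,\dots,Y_k)$ preserves Lebesgue measure and divides the joint density by

$$W:=L\,R_{s_{k,d}}(Y_k)\qquad\text{on }\{O=(k,d)\}.$$

On $\{O=\infty\}$, shift only $Z$ and put $W=L$. For every output $o$ we obtain

$$Q(o)\ge\mathbb E\big[W^{-1}\,\mathbf 1\{O=o\}\big].\tag{4}$$

Under (1), $W\le e^{\epsilon_Z+\epsilon_Y}$ almost surely. This proves (i).

**Step 2: Bounding the halting time.** As in Step 1, shifting only $Z$ preserves every answer $\bot$. Hence $\mathbb E[\tau\mid Z]\le m(Z+\Delta)$, and Cauchy–Schwarz gives

$$\mathbb E[L^\lambda\tau]\le\mathbb E[L^{2\alpha-1}]^{1/2}\,\mathbb E\big[L^{-1}m(Z+\Delta)^2\big]^{1/2}\le e^{(\alpha-1/2)\epsilon_Z(2\alpha)}\,\mathbb E[m(Z)^2]^{1/2}.\tag{5}$$

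The last inequality uses (2) and the substitution $z\mapsto z+\Delta$. In particular, $\tau<\infty$ almost surely.

**Step 3: Bounding the last term by the sum.** If $P(o)>0$, then (4) and the convexity of $x\mapsto x^{-\lambda}$ give

$$(P(o)/Q(o))^\lambda\le\mathbb E[W^{-1}\mid O=o]^{-\lambda}\le\mathbb E[W^\lambda\mid O=o].\tag{6}$$

Put $V_k=\max_{d\in\{0,1\}}R_{s_{k,d}}(Y_k)^\lambda$, so that $W^\lambda\le L^\lambda\sum_{k\le\tau}V_k$. The variable $V_k$ depends only on $Y_k$, while $L$ and $\{\tau\ge k\}$ depend only on $Z,Y_1,\dots,Y_{k-1}$. Averaging (6) over $o\sim P$ therefore yields

$$e^{\lambda D_\alpha(P\|Q)}\le\mathbb E[W^\lambda]\le\sum_{k\ge1}\mathbb E[V_k]\;\mathbb E\big[L^\lambda\mathbf 1\{\tau\ge k\}\big]\le\Big(\sup_k\mathbb E[V_k]\Big)\,\mathbb E[L^\lambda\tau].\tag{7}$$

By (5) and (7), inequality (3) holds whenever $\sup_k\mathbb E[V_k]\le\sqrt c\,M$. Bounding the maximum by the sum and using (2) gives $\mathbb E[V_k]\le2M$. This proves (ii) with $c=4$.

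**Step 4: Improving the constant for log-concave noise.** For every $r>0$,

$$\max(r,1)\le(1+1/e)\,r-\log r.$$

This follows from $\log r\le r/e$ when $r\ge1$, and from $\log r\le r-1$ when $r\le1$. Apply it to $r_\pm=R_{\pm2\Delta}(Y_k)^\lambda$. The mean of $\log r_\pm$ is $\lambda$ times a Kullback–Leibler divergence, so it is nonnegative. Thus, whether or not $p_Y$ is log-concave,

$$\mathbb E[\max(r_\pm,1)]\le(1+1/e)\,M.\tag{8}$$

Write $s_{k,1}=2\Delta t$ and $s_{k,0}=-2\Delta(1-t)$, where $t\in[0,1]$. If $p_Y$ is log-concave, then $s\mapsto R_s(Y_k)^\lambda$ is convex and equals 1 at $s=0$. Therefore

$$V_k\le\max\big(tr_++1-t,\ t+(1-t)r_-\big)\le t\max(r_+,1)+(1-t)\max(r_-,1).$$

By (8), $\mathbb E[V_k]\le(1+1/e)M$, which gives $c=(1+1/e)^2$. ∎

*Remark 1.* Zhu and Wang, and Michel et al., also allow a Hölder exponent $\gamma>1$ with conjugate $\gamma^*$. In (5), split $L^\lambda=L^{\alpha-1/\gamma^*}L^{-1/\gamma}$ and use Hölder's inequality. With the same values of $c$, this gives

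$$D_\alpha(P\|Q)\le\frac{\alpha-1/\gamma^*}{\alpha-1}\,\epsilon_Z(\gamma^*\alpha)+\epsilon_Y(\alpha)+\frac{\log\big(c^{\gamma/2}\,\mathbb E[m(Z)^\gamma]\big)}{\gamma(\alpha-1)}.$$

*Remark 2.* The theorem also covers queries chosen with independent random coins. Indeed, (4) and the bound $\mathbb E[W^\lambda]\le\sqrt c\,M\,\mathbb E[L^\lambda\tau]$ hold conditionally on the coins, and hence after averaging. The other steps are unchanged.

## B Privacy of DP-SPRT: Proof of Theorem 2

The pure guarantee is a special case of Theorem 1(i). The Rényi guarantee is trivial for equal streams, so suppose that they differ exactly at index $j$. Put $\kappa=1+1/e$.

For $k<j$, the two runs see the same data, so $P(k,d)=Q(k,d)$. For $k\ge j$, we have $f_k(D)-f_k(D')=\pm1$, so one of the shifts $s_{k,d}$ is 0 and the other is $\pm2$. Hence $V_k=\max(r_\pm,1)$, and (8) gives $\mathbb E[V_k]\le\kappa M$.

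Apply (6) only to outputs with $k\ge j$, and argue as in (7):

$$e^{\lambda D_\alpha(P\|Q)}\le\mathbb P(\tau<j)+\kappa M\sum_{k\ge j}\mathbb E\big[L^\lambda\mathbf 1\{\tau\ge k\}\big].$$

If $j=1$, the first term vanishes. If $j>1$, it is at most the omitted $k=1$ term $\kappa M\,\mathbb E[L^\lambda]$, because $M\ge1$ and $\mathbb E[L^\lambda]\ge\mathbb E[L^{-1}]^{-\lambda}\ge1$. In both cases the right side is at most $\kappa M\,\mathbb E[L^\lambda\tau]$, and (5) completes the proof. ∎

## C Lower Bound: Proof of Theorem 3

Take $\Delta=1$ and fix an integer $K>6+3/\lambda$. Let $\eta=1/n$ and $N=n^2$. All asymptotics are as the integer $n\to\infty$, with $\alpha$ and $K$ fixed.

**Step 1: Defining the instance.** Let $p_Z$ and $p_Y$ be proportional to

$$u(z)=\begin{cases}\eta^{-1}&\text{on }[0,\eta],\\ \eta&\text{on the rest of }[-1,1+\eta],\\ \eta^3e^{-|z|}&\text{elsewhere,}\end{cases}\qquad v(y)=\begin{cases}\eta^{-2}&\text{on }[0,\eta^2],\\ \eta^4&\text{on the rest of }[-3,3],\\ \eta^3&\text{if }3<|y|\le4,\\ \eta^{K+3}e^{-|y|}&\text{if }|y|>4.\end{cases}$$

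Both integrals are at least 1. They equal $1+O(\eta)$ and $1+O(\eta^3)$ respectively. Use the following queries and thresholds.

| Rounds | $f_i(D)$ | $f_i(D')$ | $(T_0^i,T_1^i)$ |
|---|---|---|---|
| $i\le K$ | 0 | 1 | $(-3,0)$ |
| $K<i\le K+N$ | 0 | 0 | $(-3,3)$ |
| $i>K+N$ | 0 | 0 | $(i,i)$ |

On $D'$, the first phase removes almost all runs with $Z\le1$. In the second phase, both exits are then far more likely on $D$ than on $D'$. The third phase forces termination.

**Step 2: Bounding the profiles.** For each $n$, the density ratios under bounded shifts are bounded. The smallest valid RDP profiles are therefore finite at every order, and we use those.

For $|s|\le1$, the ratio $u(z)/u(z+s)$ is at most $\eta^{-2}$, $e^3\eta^{-2}$ and $e$ on the three pieces of $u$, respectively. The second piece has probability at most $2\eta$. Taking the moment of order $2\alpha-1$ and then a square root gives

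$$e^{(\alpha-1/2)\epsilon_Z(2\alpha)}\le(1+o(1))\,\eta^{-1-2\lambda}.\tag{9}$$

For $|s|\le2$ and large $n$, the ratio $v(y)/v(y+s)$ is at most $\eta^{-6}$ unless $|y|\le4<|y+s|$. Such points $y$ have the sign of $s$ and satisfy $2<|y|\le4$. They have total probability at most $\eta^3+\eta^4$, and the ratio there is at most $e^6\eta^{-K}$. Since $K\lambda>6\lambda+3$,

$$M\le\eta^{-6\lambda}+(\eta^3+\eta^4)\,e^{6\lambda}\eta^{-K\lambda}=(1+o(1))\,e^{6\lambda}\eta^{3-K\lambda}.\tag{10}$$

**Step 3: Bounding the halting time on $D'$.** If $z\le1$, surviving the first phase requires $Y_1,\dots,Y_K<0$. This has probability $O(\eta^{3K})$. In the third phase, each round $i\ge z+1$ halts with probability at least $\mathbb P(Y\le1)\ge1/2$. Hence

$$m(z)\le K+N\big(\mathbf 1\{z>1\}+O(\eta^{3K})\big)+|z|+3.$$

We have $\mathbb P(Z>1)\le\eta^2+\eta^3$, $\mathbb E[Z^2]=O(1)$ and $N\eta\to\infty$. The triangle inequality in $L^2$ gives

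$$\mathbb E[m(Z)^2]^{1/2}\le(1+o(1))\,N\eta.\tag{11}$$

**Step 4: Bounding the divergence from below.** Fix $K<k\le K+N$ and $d\in\{0,1\}$. On $D$, the output is $(k,d)$ whenever the following independent events all occur:

- $\eta^2<Z\le\eta$, which has probability $1-O(\eta)$;
- $Y_i\in[0,\eta^2]$ for all $i<k$, which has probability $1-O(N\eta^3)=1-O(\eta)$;
- $(2d-1)Y_k\in[3+\eta,4]$, which has probability $(1-O(\eta))\eta^3$.

Thus $P(k,d)\ge(1-o(1))\eta^3$, uniformly in $k$ and $d$.

On $D'$, this output requires either surviving the first phase with $Z\le1$, or having $Z>1$ and $|Y_k|>4$. So, for large $n$,

$$Q(k,d)\le O(\eta^{3K})+(\eta^2+\eta^3)\cdot2e^{-4}\eta^{K+3}\le\eta^{K+5}.$$

Summing $P(k,d)^{1+\lambda}Q(k,d)^{-\lambda}$ over these $2N$ outputs gives

$$e^{\lambda D_\alpha(P\|Q)}\ge(2-o(1))\,N\eta^{3-(K+2)\lambda}.$$

**Step 5: Comparing the two bounds.** Inserting (9), (10) and (11) into (3) gives

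$$e^{\lambda D_\alpha(P\|Q)}\le(1+o(1))\,\sqrt c\,e^{6\lambda}\,N\eta^{3-(K+2)\lambda}.$$

Letting $n\to\infty$, we obtain $\sqrt c\,e^{6\lambda}\ge2$, that is, $c\ge4e^{-12(\alpha-1)}$. ∎
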